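\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tp}{^\top}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\lead}{lead}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{examples}[theo]{Example}
\newtheorem{cond}[theo]{Condition}
\newtheorem{defin}[theo]{Definition}
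\newtheorem{rmk}[theo]{Remark}
\newtheorem{assumpt}[theo]{Assumption}
\numberwithin{equation}{section}

\title{The Price of Sparsity in Smooth Exact Penalization:\\
Optimality of Partial Constraint Dissolving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard differentiable exact penalty functions either invert a matrix, which destroys the sparsity of the problem, or add one variable for each constraint. We determine the trade-off between these two costs. Consider any smooth reformulation that preserves KKT points and optimal values and couples the problem data only within distance $r$. We prove a lower bound on the number of constraints and auxiliary variables that it must carry. Under a generic constant rank condition, partial constraint dissolving attains this bound up to constant factors, so it is optimal among all such reformulations. For every analytic translation invariant system of independent constraints on a grid with $N^d$ nodes, the optimal number at a generic point is of order $N^d r^{-\gamma}$ with $\gamma\in\{1,\dots,d,\infty\}$. For constraints in conservation form, $\gamma$ is the codimension of the set of complex frequencies at which the Hautus controllability test fails, and the optimum is attained with constants that are polynomial in $r$ and independent of $N$. In particular, flow conservation and the Poisson equation with boundary control admit no sparse smooth exact penalty function, whereas nonlinear dynamics admit one exactly when their linearization is controllable on short windows.
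\end{abstract}

\section{Introduction}
We study the family of equality constrained problems
\begin{equation}\label{NLP}\tag{NLP}
\min_{x\in\R^n}\quad f(x)+a\tp x\qquad\text{s.t.}\quad s(x)=b,
\end{equation}
with data $a\in\R^n$ and $b\in\R^m$. Our interest is in large sparse instances. Each variable $x_i$ (together with $a_i$) and each constraint $s_j$ (together with $b_j$) has a location in $\R^d$, such as a time or a mesh node. We write $\dist(i,j)$ for the $\ell_\infty$ distance between locations.

\begin{assumpt}[Standing assumptions]\label{A1}
\leavevmode
\begin{enumerate}
\item $f:\R^n\to\R$ and $s:\R^n\to\R^m$ are of class $C^3$.
\item For some $\omega>0$, each $s_j$ depends only on the variables within distance $\omega$ of $j$, and $f$ is a sum of terms that each depend on a set of variables of diameter at most $2\omega$.
\item The reference point $\bar x$ is a KKT point for the data $(\bar a,\bar b)$. It satisfies the linear independence constraint qualification (LICQ) and the second-order sufficient condition.
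\end{enumerate}
\end{assumpt}

The following two classes of problems guide the discussion.

\begin{examples}[Optimal control]\label{Ex_control}
The variables are states $y_0,\dots,y_N\in\R^p$ and controls $v_0,\dots,v_{N-1}$, and
\begin{equation}\label{Eq_dyn}
s_t(x)=y_{t+1}-F_t(y_t,v_t),\qquad 0\le t<N.
\end{equation}
We locate $s_t$ and $v_t$ at time $t$, and $y_t$ at time $t-\frac12$.
\end{examples}

\begin{examples}[Constraints on a grid]\label{Ex_grid}
Let $\omega$ be an integer and $\Lambda_N=\{0,\dots,N-1\}^d$. There is a variable $x(i)\in\R^q$ at each site $i\in\{-\omega,\dots,N-1+\omega\}^d$, and
\begin{equation}\label{Eq_grid}
s_j(x)=\theta\big((x(j+\alpha))_{\norm{\alpha}_\infty\le\omega}\big)\in\R^p,\qquad j\in\Lambda_N,
\end{equation}
for a fixed mapping $\theta$. Finite difference discretizations of autonomous partial differential equations have this form. The constraints are in \emph{conservation form} if
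\begin{equation}\label{Eq_cons}
s_j(x)=\sum_{\norm{\alpha}_\infty\le\omega}R_\alpha\,\Phi(x(j-\alpha))
\end{equation}
for matrices $R_\alpha\in\R^{p\times q'}$ and a $C^3$ mapping $\Phi:\R^q\to\R^{q'}$.
\end{examples}

Smooth exact penalty functions for \ref{NLP} fall into two groups. Those of the first group use only the variable $x$. They include Fletcher's function \cite{Fletcher,EFOS} and the constraint dissolving functions of Xiao, Liu and Toh \cite{XLT1}, which have since been extended to more general feasible sets \cite{XTWT,JLSS}. For general constraints, their formulas contain the inverse of a Gram matrix of constraint gradients. This inverse is usually dense, so the penalty function loses the sparsity on which large-scale and distributed solvers rely. The second group consists of the exact augmented Lagrangians of Di Pillo and Grippo \cite{DG}. These can be kept sparse, but they need $m$ additional variables.

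Partial constraint dissolving, proposed in \cite{XLT2}, suggests a middle course. One splits $s(x)-b$ into a dissolved part $c(x)$ and a retained part $u(x)$, and solves
\begin{equation}\label{CDP}\tag{CDP}
\min_{x}\quad f(\A(x))+a\tp\A(x)+\frac\beta2\norm{c(x)}^2\qquad\text{s.t.}\quad u(\A(x))=0.
\end{equation}
Here $\A$ fixes the manifold $\{c=0\}$, and the Jacobian of $c\circ\A$ vanishes on it. In \cite{XLT2} the splitting is given. For instance, in their graph bisection experiment the row normalizations are dissolved by a mapping that acts row by row, while the few coupling constraints are retained. That work does not say which constraints of a general problem can be dissolved so cheaply, how many must remain, or whether another kind of reformulation could do better. We therefore ask:
\begin{quote}\it
How many constraints can a smooth exact reformulation remove if it has to stay sparse, and does partial constraint dissolving reach this limit?
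\end{quote}

Several special answers are known. Multiple shooting \cite{BP} and substructuring \cite{TW} eliminate the interiors of subdomains and retain the interfaces. For linear systems with constant coefficients, the existence of a finitely supported right inverse is a classical form of controllability \cite{YG,Willems}, and such inverses underlie localized controller synthesis \cite{WMD}. Well conditioned problems are also \emph{approximately} local, with errors that decay exponentially in the distance \cite{DMS,SAZ}. We are not aware of an earlier lower bound that applies to arbitrary smooth exact reformulations.

\paragraph{Contribution}
We call the number of constraints plus the number of auxiliary variables of a reformulation its \emph{overhead}. Its \emph{range} is the distance over which it couples the data.
\begin{itemize}
\item Every smooth exact reformulation of range $r$ has overhead at least $\min_K\rank(I-JK)$, where $J$ is the constraint Jacobian and $K$ runs over the matrices of bandwidth $r$. For affine constraints this is the exact optimum (Theorem \ref{T_lower}).
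\item Under a generic constant rank condition, a suitable \ref{CDP} is optimal among all smooth exact reformulations, up to a factor $5$ in range and $5^d$ in overhead (Theorem \ref{T_opt}).
\item For analytic constraints on a grid, the optimal overhead at a generic point is of order $N^dr^{-\gamma}$, where $\gamma$ is an integer or infinite (Theorem \ref{T_law}).
\item In conservation form, $\gamma$ is the codimension of an explicit algebraic variety. One splitting then works at all points, and the dissolving mapping is polynomially bounded in $r$, uniformly in $N$ (Theorem \ref{T_codim}).
\item Nonlinear dynamics can be dissolved completely and sparsely if and only if they are controllable on windows of the corresponding length (Theorem \ref{T_control}).
\end{itemize}
The minimum rank above is a relative of Valiant's matrix rigidity \cite{Valiant}. The counting argument in Theorem \ref{T_law} follows the theory of difference dimension polynomials \cite{Levin}. The combination of Skoda's division theorem with a {\L}ojasiewicz inequality in Lemma \ref{L_div} comes from work on the effective Nullstellensatz \cite{Brownawell}.

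\paragraph{Organization}
Section 2 defines exact reformulations and the quantities that measure them. Section 3 states the results, Section 4 evaluates them on examples, and Section 5 concludes. All proofs are in the appendix.

\section{Notations, definitions and constants}
\subsection{Notations}
We write $J(x)=Ds(x)\in\R^{m\times n}$ for the Jacobian of $s$, without transposition. The column space of a matrix $M$ is $\im M$, and its pseudo-inverse is $M^\dagger$. The unit vectors are $e_j$, and $\norm{\cdot}$ is the Euclidean or spectral norm. A matrix $K$ has \emph{bandwidth $r$} if $K_{ij}=0$ whenever $\dist(i,j)>r$. We set $[m]=\{1,\dots,m\}$, $\CC^*=\CC\setminus\{0\}$ and $r^{-\infty}=0$.

The Lagrangian of \ref{NLP} is $f(x)+a\tp x+\lambda\tp(s(x)-b)$. By the implicit function theorem, $\bar x$ and its multiplier extend to a locally unique $C^1$ family of KKT pairs $(x(a,b),\lambda(a,b))$. We denote the objective value at $x(a,b)$ by $\val(a,b)$.

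\subsection{Preliminaries}
\begin{defin}\label{D_exact}
A \emph{reformulation} is a family of problems
\[
\min_{x\in\R^n,\ w\in\R^{k_1}}\quad h(x,w;a,b)\qquad\text{s.t.}\quad g(x,w;a,b)=0\in\R^{k_2},
\]
where $h$ and $g$ are $C^2$ on an open set. Its \emph{overhead} is $k_1+k_2$.
\begin{enumerate}
\item It is \emph{exact} at $\bar x$ if there are $C^1$ mappings $w(a,b)$ and $\nu(a,b)$ near $(\bar a,\bar b)$ such that $(x(a,b),w(a,b))$ is a KKT point with multiplier $\nu(a,b)$ and objective value $\val(a,b)$.
\item It has \emph{range $r$} if $\partial_{a_i}\partial_{b_j}h=0$ and $\partial_{a_i}\partial_{b_j}g=0$ whenever $\dist(i,j)>r$.
\end{enumerate}
An exact reformulation with overhead zero is a \emph{smooth exact penalty function}.
\end{defin}

Both requirements are deliberately weak, which strengthens the lower bounds. Exactness does not forbid spurious KKT points. It holds for Fletcher's function, exact augmented Lagrangians, multiple shooting, \ref{CDP} and \ref{NLP} itself. The range is $r$ whenever $h$ and $g$ are sums of terms that each involve entries of $(x,a,b)$ from a set of diameter $r$. Global sums are thus allowed, and the dependence on $w$ is unrestricted. Our constructions will be exact and sparse in a much stronger sense.

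\begin{defin}\label{D_local}
For $U\subseteq[m]$, let $u$ collect the components of $s-b$ with index in $U$, and let $c$ collect the others. An \emph{$r$-local inverse} for $U$ on an open set $\Omega\subseteq\R^n$ is a $C^2$ mapping $K:\Omega\to\R^{n\times(m-|U|)}$ such that $Dc(x)K(x)=I$, the bandwidth of $K(x)$ is $r$, and $K_{ij}$ depends only on the variables within distance $r$ of $i$. The associated dissolving mapping is
\begin{equation}\label{Eq_A}
\A(x)=x-K(x)c(x).
\end{equation}
\end{defin}

With this mapping, \ref{CDP} has overhead $|U|$, and its range is the bandwidth of $K$. Its objective and constraints are sums of terms of diameter at most $2r+4\omega$. In particular, all their Hessians have that bandwidth.

\subsection{Constants}
For $J\in\R^{m\times n}$, we define
\begin{equation}
\rho_r(J):=\min\{\rank(I_m-JK):\ K\in\R^{n\times m}\text{ has bandwidth }r\}.
\end{equation}
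For $r\ge\omega$, partition $\R^d$ into the cubes $Q=r(\alpha+[0,1)^d)$ with $\alpha\in\Z^d$. Let $kQ$ be the concentric half-open cube of side $kr$. We use the following quantities:
\begin{itemize}
\item $\R^Q\subseteq\R^m$ is the space of vectors supported on the constraints located in $Q$;
\item $J^Q(x)$ consists of the columns of $J(x)$ for the variables located in $3Q$;
\item $\delta_Q(x):=\dim\big((\R^Q+\im J^Q(x))/\im J^Q(x)\big)$, and $\Delta_r(x):=\sum_Q\delta_Q(x)$.
\end{itemize}
Thus $\delta_Q$ counts the independent constraint violations in $Q$ that nearby variables cannot repair to first order. Finally, for a local inverse $K$ on $\Omega$, we set
\begin{equation}
\Gamma:=\sup_{x\in\Omega}\ \sup_{\norm\eta\le1}\ \norm{DK(x)[K(x)\eta]\,\eta}_1 .
\end{equation}

\section{Theoretical Properties}
\subsection{A lower bound for all reformulations}
Our first result rests on the envelope theorem. A reformulation that preserves optimal values must also reproduce the multipliers, and it has only its overhead with which to carry their nonlocal part.

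\begin{theo}\label{T_lower}
Every reformulation of range $r$ that is exact at $\bar x$ has overhead at least $\rho_r(J(\bar x))$. If $s$ is affine, some exact reformulation of range $r$ has overhead equal to $\rho_r(J)$.
\end{theo}

\subsection{Optimality of partial constraint dissolving}
We first record the exactness of \ref{CDP} for the mapping \eqref{Eq_A}. The next proposition is a version of the equivalence theorems in \cite{XLT1,XLT2}. It holds on all of $\Omega$, and its threshold involves only the largest entry of a gradient, which matters when $n$ is large.

\begin{prop}\label{P_exact}
Let $K$ be a local inverse for $U$ on $\Omega$, and put $\ell_\nu(x)=f(x)+a\tp x+\nu\tp u(x)$.
\begin{enumerate}
\item Every KKT point of \ref{NLP} in $\Omega$ is a KKT point of \ref{CDP}, with multiplier $\nu=\lambda_U$ and the same objective value. In particular, \ref{CDP} is exact at $\bar x$ if $\bar x\in\Omega$.
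\item Let $x\in\Omega$ be a KKT point of \ref{CDP} with multiplier $\nu$. If $\Gamma<\infty$ and
\begin{equation}\label{Eq_beta}
\beta>\Gamma\norm{\nabla\ell_\nu(\A(x))}_\infty,
\end{equation}
then $x$ is a KKT point of \ref{NLP}. Moreover, the second-order necessary (respectively, sufficient) condition holds at $x$ for one problem if and only if it holds for the other.
\end{enumerate}
\end{prop}

It remains to choose $U$ and $K$. For this we use one regularity condition.

\begin{cond}\label{Cond}
For every cube $Q$, the matrix obtained from $J^Q(x)$ by deleting the rows located in $Q$ has constant rank near $\bar x$.
\end{cond}

The condition always holds for affine constraints. Since rank is lower semicontinuous, for any $s$ it holds on an open dense set of points $\bar x$.

\begin{theo}\label{T_opt}
For $r\ge\omega$ and every $x$, we have $\Delta_r(x)\le5^d\rho_r(J(x))$. Under Condition \ref{Cond}, there are a set $U$ with $|U|=\Delta_r(\bar x)$ and a $5r$-local inverse for $U$ near $\bar x$. Consequently, if any reformulation of range $r$ and overhead $k$ is exact at $\bar x$, then so is a \ref{CDP} with a $5r$-local inverse that retains at most $5^dk$ of the original constraints.
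\end{theo}

The proof is constructive. It finds $U$ by a separate rank computation on each cube.

\begin{rmk}
Condition \ref{Cond} cannot be dropped from the second assertion. Take $s_t(x)=x_t-x_{t+1}^2$ on a chain that is long compared with $r$. Then $\Delta_r(0)=0$. At a point with no zero coordinate, however, $J(x)$ maps every nonzero vector supported away from the ends to a vector with at least two nonzero entries. Hence there is no $5r$-local inverse for $U=\emptyset$ on any neighborhood of $0$.
\end{rmk}

\subsection{The scaling law on grids}
We now determine the optimal overhead in Example \ref{Ex_grid}. Although $\theta$ may be any analytic mapping, only $d+1$ behaviors occur.

\begin{theo}\label{T_law}
Let $\theta$ in \eqref{Eq_grid} be real analytic, and suppose that for each $N$ the LICQ holds at some point. Then there are $\gamma\in\{1,\dots,d,\infty\}$ and constants $C,r_0$, depending only on $\theta$, with the following property. For every $N$, every $\bar x$ outside a proper analytic subset of $\R^n$, and every integer $r$ with $r_0\le r\le N/10$:
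\begin{enumerate}
\item $\rho_r(J(\bar x))\ge C^{-1}N^dr^{-\gamma}$, so every reformulation of range $r$ that is exact at $\bar x$ has at least this overhead;
\item there is a $5r$-local inverse near $\bar x$ for a set $U$ with $|U|\le CN^dr^{-\gamma}$.
\end{enumerate}
\end{theo}

For large $N$ this gives a dichotomy. Either a smooth exact penalty function of fixed range exists, or every smooth exact penalty function couples data that lie more than a tenth of the grid apart.

For constraints in conservation form, we can identify $\gamma$, remove the exceptional set and control the penalty parameter. Define the symbol and its set of \emph{uncontrollable frequencies} by
\[
R(z)=\sum_\alpha R_\alpha z^\alpha,\qquad V=\{z\in(\CC^*)^d:\ \rank R(z)<p\}.
\]
For linear dynamics $y_{t+1}=Ay_t+Bv_t$ the symbol is $[z^{-1}I-A,\ -B]$, so $V$ records where the Hautus test fails.

\begin{theo}\label{T_codim}
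Consider \eqref{Eq_cons} with $V\ne(\CC^*)^d$. Put $\gamma=d-\dim_{\CC}V$, and $\gamma=\infty$ if $V=\emptyset$. Let $O\subseteq\R^q$ be an open set on which $D\Phi$ is onto and $(D\Phi)^\dagger$ is bounded together with its first derivative. Let $\Omega=\{x: x(i)\in O\text{ for all }i\}$. There are constants $C,r_0$, independent of $N$, such that for every integer $r$ with $r_0\le r\le N/10$:
\begin{enumerate}
\item $\rho_r(J(x))\ge C^{-1}N^dr^{-\gamma}$ at every $x\in\Omega$;
\item there are one set $U$ with $|U|\le CN^dr^{-\gamma}$ and an $r$-local inverse $K$ for $U$ on all of $\Omega$, with
\[
\sup_{x\in\Omega}\norm{K(x)}+\Gamma\le Cr^C;
\]
\item if $V$ has no point with $|z_1|=\dots=|z_d|=1$, then $Cr^C$ can be replaced by $C$.
\end{enumerate}
\end{theo}

The polynomial bound is not automatic. Elimination by marching, as in shooting methods, can produce entries of $K$ that grow exponentially in $r$.

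\subsection{Dissolving all constraints}
We finally turn to overhead zero. In Example \ref{Ex_control}, let $A_t=\partial_yF_t$ and $B_t=\partial_vF_t$. A window $\{t_1,\dots,t_2\}$ is \emph{controllable} at $x$ if
\begin{equation}\label{Eq_Kalman}
\rank\,[\,B_{t_2},\ A_{t_2}B_{t_2-1},\ \dots,\ A_{t_2}\cdots A_{t_1+1}B_{t_1}\,]=p.
\end{equation}
For an integer $r\ge1$, let $W_t(x)$ be the block of $J(x)$ whose rows and columns lie within distance $r$ of $t$. The next result needs no genericity and loses nothing in the range.

\begin{theo}\label{T_control}
Consider \eqref{Eq_dyn}, and suppose that every $A_t$ is invertible at $\bar x$. The following are equivalent:
\begin{enumerate}
\item there is a smooth exact penalty function of range $r$ at $\bar x$;
\item every window of $2r+1$ steps in $\{0,\dots,N-1\}$ is controllable at $\bar x$;
\item every $W_t(\bar x)$ has full row rank.
\end{enumerate}
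Moreover, let $\Omega$ be an open set on which $W_tW_t\tp\succeq\sigma I$ for all $t$, with $\sigma>0$, and on which the first two derivatives of all $F_t$ are bounded by $L$. Then there is a $(2r+1)$-local inverse for $U=\emptyset$ on $\Omega$, and $\sup\norm K+\Gamma$ is bounded in terms of $r$, $\sigma$, $L$ and the dimensions of one stage, independently of $N$.
\end{theo}

Initial, terminal and path equality constraints can be added to $u$ without changing $K$. Complete dissolving is also the typical situation for underdetermined systems with unstructured coefficients. The following is a discrete counterpart of a theorem of Gromov on differential operators \cite[\S2.3.8]{Gromov}.

\begin{prop}\label{P_generic}
On the grid of Example \ref{Ex_grid}, allow $\theta$ to depend on $j$. Let $q>p$, and let $L$ be a positive integer with $(1+2\omega/L)^d\le q/p$. For almost every matrix $J_*$ of bandwidth $\omega$, every system with $J(\bar x)=J_*$ has an $(L+2\omega)$-local inverse for $U=\emptyset$ near $\bar x$.
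\end{prop}

\section{Examples}
Table \ref{Tab} evaluates Theorem \ref{T_codim}. We write $\mathsf L(z)=\sum_{i=1}^d(z_i+z_i^{-1}-2)$ for the symbol of the discrete Laplacian.

\begin{table}[htbp]
\centering\small
\begin{tabular}{llll}
\toprule
Constraints & $R(z)$ & $V$ & Overhead\\
\midrule
Poisson equation, distributed control & $[\mathsf L,\ 1]$ & empty & $0$\\
Poisson equation, boundary control & $[\mathsf L]$ & hypersurface & $N^d/r$\\
$(1-\Delta)y+\partial_1v=b$, with $d\ge2$ & $[1-\mathsf L,\ 1-z_1]$ & codimension $2$ & $N^d/r^2$\\
Flow conservation along $k$ axes & $[1-z_1,\dots,1-z_k]$ & codimension $k$ & $N^d/r^k$\\
Flow conservation along all axes & $[1-z_1,\dots,1-z_d]$ & one point & $N^d/r^d$\\
\bottomrule
\end{tabular}
\caption{Order of the optimal overhead at range $r$.}\label{Tab}
\end{table}

The count $N^d/r$ is the one achieved by multiple shooting and by substructuring. For the second row, no smooth exact reformulation can improve on its order. The third row satisfies the LICQ uniformly in $N$, because $1-\mathsf L\ge1$ on the unit torus. It still has no sparse smooth exact penalty function, so the obstruction is different from ill conditioning. The fourth row shows that every exponent occurs.

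The last row corresponds to retaining a bounded number of equations in each subdomain, far fewer than its interface contains. With time as one axis and $\Phi(\varrho,v)=(\varrho,\varrho v)$, it covers the nonlinear continuity equation, for bounded states with density bounded away from zero.

\section{Conclusion}
We have determined, up to constant factors, how many constraints a sparse smooth exact reformulation can remove. The limit is a local rank defect of the constraint Jacobian, and partial constraint dissolving reaches it without auxiliary variables. On grids the limit obeys a power law whose exponent measures the failure of controllability.

The results have three limitations. The lower bounds concern exact reformulations, so they do not exclude approximate local ones. They measure the sparsity of the model and not its evaluation cost, since a dense $K$ may still be applied through a sparse factorization \cite{EFOS}. Finally, outside the classes of Section 3.3 and Section 3.4, we do not determine the optimal overhead at points where Condition \ref{Cond} fails.

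\begin{thebibliography}{99}\small
\bibitem{BP} H. G. Bock and K. J. Plitt. A multiple shooting algorithm for direct solution of optimal control problems. In \emph{Proc. 9th IFAC World Congress}, 1984.
\bibitem{Brownawell} W. D. Brownawell. Bounds for the degrees in the Nullstellensatz. \emph{Ann. of Math.}, 126, 1987.
\bibitem{CLO} D. Cox, J. Little and D. O'Shea. \emph{Ideals, Varieties, and Algorithms}. Springer, 4th edition, 2015.
\bibitem{DMS} S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. \emph{Math. Comp.}, 43, 1984.
\bibitem{DG} G. Di Pillo and L. Grippo. A new class of augmented Lagrangians in nonlinear programming. \emph{SIAM J. Control Optim.}, 17, 1979.
\bibitem{EFOS} R. Estrin, M. P. Friedlander, D. Orban and M. A. Saunders. Implementing a smooth exact penalty function for equality-constrained nonlinear optimization. \emph{SIAM J. Sci. Comput.}, 42, 2020.
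\bibitem{Fletcher} R. Fletcher. A class of methods for nonlinear programming with termination and convergence properties. In \emph{Integer and Nonlinear Programming}. North-Holland, 1970.
\bibitem{Gromov} M. Gromov. \emph{Partial Differential Relations}. Springer, 1986.
\bibitem{Hormander} L. H\"ormander. On the division of distributions by polynomials. \emph{Ark. Mat.}, 3, 1958.
\bibitem{JLSS} X. Jia, L. Lerch, S. Streif and M. Schaller. A constraint dissolving inexact penalty method for optimization problems with geometric constraints. arXiv:2608.24542, 2026.
\bibitem{Levin} A. Levin. \emph{Difference Algebra}. Springer, 2008.
\bibitem{SAZ} S. Shin, M. Anitescu and V. M. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. \emph{SIAM J. Optim.}, 32, 2022.
\bibitem{Skoda} H. Skoda. Application des techniques $L^2$ \`a la th\'eorie des id\'eaux d'une alg\`ebre de fonctions holomorphes avec poids. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 5, 1972.
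\bibitem{TW} A. Toselli and O. Widlund. \emph{Domain Decomposition Methods: Algorithms and Theory}. Springer, 2005.
\bibitem{Valiant} L. G. Valiant. Graph-theoretic arguments in low-level complexity. In \emph{Mathematical Foundations of Computer Science}, 1977.
\bibitem{WMD} Y.-S. Wang, N. Matni and J. C. Doyle. A system-level approach to controller synthesis. \emph{IEEE Trans. Automat. Control}, 64, 2019.
\bibitem{Willems} J. C. Willems. Paradigms and puzzles in the theory of dynamical systems. \emph{IEEE Trans. Automat. Control}, 36, 1991.
\bibitem{XLT1} N. Xiao, X. Liu and K.-C. Toh. Dissolving constraints for Riemannian optimization. \emph{Math. Oper. Res.}, 49, 2024. arXiv:2203.10319.
\bibitem{XLT2} N. Xiao, X. Liu and K.-C. Toh. A partial exact penalty function approach for constrained optimization. arXiv preprint, April 2023.
\bibitem{XTWT} N. Xiao, T. Tang, S. Wang and K.-C. Toh. An exact penalty approach for equality constrained optimization over a convex set. arXiv:2505.02495, 2025.
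\bibitem{YG} D. C. Youla and G. Gnavi. Notes on $n$-dimensional system theory. \emph{IEEE Trans. Circuits Syst.}, 26, 1979.
\end{thebibliography}

\appendix
\section{Proofs for Theoretical Results}
\subsection{Preliminary lemmas}
Let $\D=\R[z_1^{\pm1},\dots,z_d^{\pm1}]$, and let $\D_t$ be the span of the monomials $z^\alpha$ with $\norm\alpha_\infty\le t$. Norms of Laurent polynomials are norms of their coefficient vectors. The letter $C$ denotes constants that are independent of $N$, $r$ and $t$ and may change from line to line. We begin with three known results.

\begin{lem}[Hilbert; see {\cite[Chapter 9]{CLO}}]\label{L_Hilbert}
\leavevmode
\begin{enumerate}
\item If a graded commutative $\R$-algebra is generated by finitely many elements of degree one, then the dimension of its part of degree $t$ is a polynomial in $t$ for large $t$.
\item If $\cI\subsetneq\D$ is an ideal whose zero set in $(\CC^*)^d$ has complex dimension $k$, then $C^{-1}t^k\le\dim\D_t/(\D_t\cap\cI)\le Ct^k$ for $t\ge1$.
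\end{enumerate}
\end{lem}
The dimension in the second item is the affine Hilbert function of $\D/\cI$, with the monomials in $\D_1$ as generators.

\begin{lem}[H\"ormander \cite{Hormander}]\label{L_Loj}
Let $P$ be a real polynomial with nonempty real zero set $Z$. There are $C,\kappa>0$ such that $\dist(\xi,Z)^\kappa\le C(1+\norm\xi)^C|P(\xi)|$ for all real $\xi$.
\end{lem}

\begin{lem}[Skoda {\cite[Th\'eor\`eme 1]{Skoda}}]\label{L_Skoda}
Let $X\subseteq\CC^d$ be a pseudoconvex open set, and let $\psi$ be plurisubharmonic on $X$. Let $y$ and $\varphi=(\varphi_1,\dots,\varphi_L)$ be holomorphic on $X$, with $L\ge d+1$. If the right-hand side below is finite, then $y=\sum_k\varphi_kx_k$ for a holomorphic $x=(x_1,\dots,x_L)$ with
\[
\int_X|x|^2|\varphi|^{-4d}e^{-\psi}\le2\int_X|y|^2|\varphi|^{-4d-2}e^{-\psi}.
\]
\end{lem}

The next lemma is the source of the polynomial bound in Theorem \ref{T_codim}.

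\begin{lem}\label{L_div}
Let $\varphi_1,\dots,\varphi_L\in\D$, not all zero, generate the ideal $\cI$. Suppose that their common zero set $V\subseteq(\CC^*)^d$ is nonempty. There are integers $M,C$ such that, for $t\ge1$, every $y\in\D_t\cap\cI^M$ can be written as
\[
y=\sum_k\varphi_kx_k\quad\text{with}\quad x_k\in\D_{t+C},\quad\norm{x_k}\le Ct^C\norm y_1 .
\]
\end{lem}
\begin{proof}
By repeating generators we may assume $L\ge d+1$. Write $z=e^\zeta$ coordinatewise, and set $\chi(z)=\sum_i\big|\log|z_i|\big|$. This function is plurisubharmonic on the pseudoconvex set $(\CC^*)^d$, and $|z^\alpha|\le e^{t\chi(z)}$ when $\norm\alpha_\infty\le t$. Let $\varepsilon(z)$ be the minimum of $1$ and the $\ell_1$ distance from $\zeta$ to $\exp^{-1}(V)$.

We first show that
\begin{equation}\label{Eq_Taylor}
|y(z)|\le e\,\norm y_1\,(t\varepsilon(z))^M e^{t\chi(z)}.
\end{equation}
This is clear if $t\varepsilon\ge1$. Otherwise, join $\zeta$ to a nearest point of $\exp^{-1}(V)$ by a segment parametrized by $[0,1]$. Since $y\in\cI^M$, the function $y\circ\exp$ vanishes to order at least $M$ at that point. Its $M$-th derivative along the segment is at most $\norm y_1(t\varepsilon)^Me^{t\chi(z)+1}$ in modulus. Taylor's formula gives \eqref{Eq_Taylor}.

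Next, write each $\varphi_k$ as a polynomial in $(z,z')\in\CC^{2d}=\R^{4d}$, where $z_i'$ stands for $1/z_i$. Apply Lemma \ref{L_Loj} to $P=|\varphi|^2+\sum_i|z_iz_i'-1|^2$ at the point $\xi=(z,1/z)$. Here $\norm\xi\le Ce^{\chi(z)}$. Also $\varepsilon(z)\le Ce^{\chi(z)}\dist(\xi,Z)$, because $|\log(\tilde z_i/z_i)|\le2|\tilde z_i-z_i|/|z_i|$ whenever the right-hand side is at most $1$. Hence
\[
\varepsilon^{\kappa/2}\le Ce^{C\chi}|\varphi|.
\]
Fix an integer $M\ge(2d+1)\kappa/2$. Then \eqref{Eq_Taylor} yields
\[
|y|\le Ct^M\norm y_1\,|\varphi|^{2d+1}e^{(t+C_1)\chi}
\]
for a constant $C_1$.

Take $\psi=2(t+C_1+2)\chi$ in Lemma \ref{L_Skoda}. Since $e^{-4\chi}$ is integrable, we obtain $y=\sum_k\varphi_kx_k$ with
\[
\int|x|^2|\varphi|^{-4d}e^{-\psi}\le Ct^{2M}\norm y_1^2 .
\]
Expand $x=\sum_\alpha x^{(\alpha)}z^\alpha$ in a Laurent series. We have $|\varphi|\le Ce^{C\chi}$, and the real Jacobian determinant of $\zeta\mapsto z$ is at least $e^{-2\chi}$. Parseval's identity on each torus $\{\operatorname{Re}\zeta=\eta\}$ therefore gives
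\[
\sum_\alpha|x^{(\alpha)}|^2\int_{\R^d}e^{2\alpha\tp\eta-2(t+C_2)\norm\eta_1}\,d\eta\le Ct^{2M}\norm y_1^2
\]
for a constant $C_2$. The integral is infinite if $\norm\alpha_\infty\ge t+C_2$, and it is always at least $(t+C_2)^{-d}$. This proves the bounds on the support and on the norm. Since $y$ and the $\varphi_k$ have real coefficients, we may replace the coefficients of the $x_k$ by their real parts.
\end{proof}

\subsection{Proofs for Section 3.1}
\paragraph{Proof for Theorem \ref{T_lower}}
\begin{proof}
Let $\cL=h+\nu\tp g$, and write $J=J(\bar x)$. By exactness,
\[
\val(a,b)=\cL\big(x(a,b),w(a,b),\nu(a,b);a,b\big),
\]
and the derivatives of $\cL$ in $x$, $w$ and $\nu$ vanish at this point. Hence $\nabla_b\val=\nabla_b\cL$. The same argument applied to \ref{NLP} gives $\nabla_b\val=-\lambda$. Thus
\begin{equation}\label{Eq_env}
\lambda(a,b)=-\nabla_b\cL\big(x(a,b),w(a,b),\nu(a,b);a,b\big).
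\end{equation}
For small $\eta\in\R^m$, take $a=\bar a-J\tp\eta$ and $b=\bar b$. By local uniqueness, $x(a,b)=\bar x$ and $\lambda(a,b)=\lambda(\bar a,\bar b)+\eta$. Differentiating \eqref{Eq_env} at $\eta=0$ gives
\[
I_m=K\tp J\tp-\partial_{(w,\nu)}\nabla_b\cL\cdot\partial_\eta(w,\nu),\qquad K_{ij}:=\partial_{a_i}\partial_{b_j}\cL .
\]
The matrix $K$ has bandwidth $r$, and the last product has rank at most $k_1+k_2$. Therefore $\rho_r(J)\le k_1+k_2$.

Now let $s$ be affine. Let $K$ attain $\rho_r(J)$, put $E=I-JK$, and let the rows of $F$ be a basis of the row space of $E$. With $\A(x)=x-K(s(x)-b)$, consider
\[
h=f(\A(x))+a\tp\A(x)+\tfrac\beta2\norm{s(x)-b}^2,\qquad g=F(s(x)-b).
\]
This reformulation has range $r$ and overhead $\rho_r(J)$. At a KKT pair of \ref{NLP} we have $g=0$, $h=\val$ and
\[
\nabla_xh=-(I-KJ)\tp J\tp\lambda=-J\tp E\tp\lambda .
\]
So the KKT conditions hold with the unique $\nu$ that solves $F\tp\nu=E\tp\lambda$. This $\nu$ is linear in $\lambda$, hence $C^1$ in $(a,b)$.
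\end{proof}

\subsection{Proofs for Section 3.2}
\paragraph{Proof for Proposition \ref{P_exact}}
\begin{proof}
The Lagrangian of \ref{CDP} is $\cL=\ell_\nu\circ\A+\frac\beta2\norm c^2$. Where $c(x)=0$, we have $\A(x)=x$ and
\begin{equation}\label{Eq_grad}
\nabla\cL=(I-K\,Dc)\tp\nabla\ell_\nu .
\end{equation}
Since $Dc\,K=I$, this vanishes if and only if $\nabla\ell_\nu\in\im Dc\tp$. The first item follows.

For all $x\in\Omega$ and all $\eta$, differentiating \eqref{Eq_A} gives $D\A(x)K(x)\eta=-DK(x)[K(x)\eta]\,c(x)$. Hence
\begin{equation}\label{Eq_key}
\inner{\nabla\cL(x),K(x)\eta}=\beta\,\eta\tp c(x)-\inner{\nabla\ell_\nu(\A(x)),\ DK(x)[K(x)\eta]\,c(x)}.
\end{equation}
At a KKT point of \ref{CDP}, the choice $\eta=c(x)$ gives
\[
0\ge\big(\beta-\Gamma\norm{\nabla\ell_\nu(\A(x))}_\infty\big)\norm{c(x)}^2 .
\]
So \eqref{Eq_beta} forces $c(x)=0$. Then $u(x)=0$, and $x$ is a KKT point of \ref{NLP} by \eqref{Eq_grad}.

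Differentiating \eqref{Eq_key} at this point in a direction $\xi$ gives
\[
\nabla^2\cL[\xi,K\eta]=\beta\,\eta\tp Dc\,\xi-\inner{\nabla\ell_\nu,\ DK[K\eta]\,Dc\,\xi}.
\]
This is zero for $\xi\in\ker Dc$, and it is positive for $\xi=K\eta\ne0$. On $\{c=0\}$ the Lagrangians of the two problems agree, and both have zero gradient at $x$. Their Hessians therefore agree on $\ker Dc$. Finally, the kernel of $D(u\circ\A)(x)$ is $\ker J(x)\oplus\im K(x)$. These facts prove the statement on second-order conditions.
\end{proof}

\paragraph{Proof for Theorem \ref{T_opt}}
\begin{proof}
Let $K$ have bandwidth $r$, and put $E=I-J(x)K$. For a constraint $j$ in $Q$, the column $Ke_j$ is supported in $3Q$. Hence $Ee_j\equiv e_j$ modulo $\im J^Q(x)$. The columns $Ee_j$ with $j$ in $Q$ thus span a space of dimension at least $\delta_Q(x)$. Since $\omega\le r$, they are supported in $5Q$.

Divide the cubes into $5^d$ classes according to $\alpha$ modulo $5$. Within a class the cubes $5Q$ are disjoint, so the sum of $\delta_Q(x)$ over the class is at most $\rank E$. This proves $\Delta_r(x)\le5^d\rho_r(J(x))$.

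For each $Q$, choose a set $U_Q$ of $\delta_Q(\bar x)$ constraints in $Q$ whose unit vectors form a basis of the quotient that defines $\delta_Q(\bar x)$. Let $U=\bigcup_QU_Q$. Let $I_{U_Q}$ and $I_Q$ be the matrices of unit vectors for $U_Q$ and for all constraints in $Q$. Put
\[
M_Q(x)=[J^Q(x),\ I_{U_Q}],\qquad M_Q'(x)=[J^Q(x),\ I_Q].
\]
These matrices have the same rank at $\bar x$. By Condition \ref{Cond}, the rank of $M_Q'$ is constant near $\bar x$. The rank of $M_Q$ is lower semicontinuous and is at most that of $M_Q'$. So near $\bar x$ the matrix $M_Q$ has constant rank, and its column space contains $\R^Q$. In particular, $M_Q^\dagger$ is $C^2$ there.

For a constraint $j\notin U_Q$ in $Q$, let $K(x)e_j$ be the first block of $M_Q(x)^\dagger e_j$, extended by zero. Then $J(x)K(x)e_j-e_j$ is supported in $U_Q$, so $Dc\,K=I$. This column is supported in $3Q$ and depends only on variables in $7Q$. Thus $K$ is $5r$-local. The last assertion follows from Theorem \ref{T_lower} and Proposition \ref{P_exact}.
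\end{proof}

\subsection{Proofs for Section 3.3}
Extend \eqref{Eq_grid} to all $j\in\Z^d$. The real analytic functions of finitely many of the $x(i)$, $i\in\Z^d$, form an integral domain. Let $\F$ be its field of fractions. Let $\cP$ be the $\F$-space of finitely supported mappings $\Z^d\times[p]\to\F$, and let $\cP_t$ be the subspace of those supported in $[0,t]^d$. Let $\cN\subseteq\cP$ be the span of the columns of the infinite Jacobian, and put
\[
H(t)=\dim_\F\cP_t/(\cP_t\cap\cN).
\]
This is the dimension of the image of $\cP_t$ in $\cP/\cN$, so it is nondecreasing.

\begin{lem}\label{L_H}
For large $t$, $H(t)$ is a polynomial in $t$. Moreover, there is an integer $c_0$ such that, for every $t$, each element of $\cP_t\cap\cN$ is a combination of the columns at sites in $[-c_0,t+c_0]^d$.
\end{lem}
\begin{proof}
For $\alpha\in\Z^d$, let $\tau_\alpha$ translate the positions by $\alpha$ and substitute $x(i+\alpha)$ for $x(i)$ in all coefficients. This mapping is semilinear, and it sends the columns at site $i$ to those at site $i+\alpha$. Hence it preserves $\cN$.

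Order $\Z^d\times[p]$ lexicographically, and let $\lead(y)$ be the largest position in the support of $y\ne0$. The monoid
\[
T=\{(\alpha,t)\in\Z^{d+1}:\ t\ge0,\ \alpha\in[0,t]^d\}
\]
is generated by $\{0,1\}^d\times\{1\}$. For $l\in[p]$, put
\[
T_l=\{(\alpha,t)\in T:\ (\alpha,l)=\lead(y)\text{ for some }0\ne y\in\cP_t\cap\cN\}.
\]
Applying the mappings $\tau_\alpha$ shows that $T_l+T\subseteq T_l$. So $T_l$ spans a homogeneous ideal of the monoid algebra $\R[T]$, graded by $t$. The dimension of a subspace of $\cP_t$ is the number of its distinct leading positions. Therefore
\[
H(t)=\sum_{l\in[p]}\#\{\alpha:(\alpha,t)\in T\setminus T_l\}.
\]
By Lemma \ref{L_Hilbert}(1), this is a polynomial for large $t$.

By Hilbert's basis theorem, each of these ideals is generated by finitely many elements of $T_l$. Let $y_k\in\cP_{t_k}\cap\cN$ realize all these generators. Choose $c_0$ so that every $y_k$ is a combination of columns at sites in $[-c_0,c_0]^d$.

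Given $0\ne y\in\cP_t\cap\cN$, there are $k$ and $\alpha\in[0,t-t_k]^d$ with $\lead(y)=\lead(\tau_\alpha y_k)$. Since $\tau_\alpha y_k\in\cP_t\cap\cN$, we can subtract a multiple of it to lower the leading position while staying in $\cP_t\cap\cN$. After finitely many steps we reach zero. Only columns at sites in $[-c_0,t+c_0]^d$ have been used.
\end{proof}

\paragraph{Proof for Theorem \ref{T_law}}
\begin{proof}
Let $Z_N$ be the union of the zero sets of those minors of $J(x)$ that do not vanish identically. This is a proper analytic subset. Outside it, every submatrix of $J(x)$ has the same rank as it has over $\F$. So for $\bar x\notin Z_N$, Condition \ref{Cond} holds, and each $\delta_Q(\bar x)$ can be computed over $\F$.

Let $r\ge\max\{c_0,\omega\}$ be an integer. On the infinite grid, the quotient that defines $\delta_Q$ has dimension $H(r-1)$, by Lemma \ref{L_H} and translation. Deleting the rows outside $\Lambda_N$ maps this quotient onto the one for the finite grid, because the columns of absent variables become zero. The deletion changes nothing if $5Q\cap\Z^d\subseteq\Lambda_N$. For $r\le N/10$, at least $(N/2r)^d$ cubes have this property, and at most $(2N/r)^d$ cubes meet $\Lambda_N$. Hence
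\begin{equation}\label{Eq_Delta}
(N/2r)^dH(r-1)\le\Delta_r(\bar x)\le(2N/r)^dH(r-1).
\end{equation}

The LICQ for $N=t+1$ implies that the Jacobian on that grid has full row rank over $\F$. So every element of $\cP_t$ is congruent modulo $\cN$ to a vector supported in $[-2\omega,t+2\omega]^d\setminus[0,t]^d$. It follows that $H(t)=O(t^{d-1})$.

Put $\gamma=\infty$ if $H\equiv0$. Otherwise let $d-\gamma$ be the degree of the polynomial in Lemma \ref{L_H}, so that $\gamma\in\{1,\dots,d\}$. For $r\ge r_0$, \eqref{Eq_Delta} shows that $\Delta_r(\bar x)$ is of order $N^dr^{-\gamma}$. Both claims now follow from Theorem \ref{T_opt} and Theorem \ref{T_lower}.
\end{proof}

\paragraph{Proof for Theorem \ref{T_codim}}
\begin{proof}
Write $J(x)=J_0G(x)$, where $G(x)$ is block diagonal with blocks $D\Phi(x(i))$. The matrix $J_0$ multiplies by $R(z)$ and keeps the coefficients in $\Lambda_N$. Its transpose multiplies by $R(1/z)\tp$ without any truncation. Since $V\ne(\CC^*)^d$, the transpose is injective.

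\textbf{Proof for (1).} We may assume $V\ne\emptyset$. Multiplication by $G(x)$ preserves bandwidth, so $\rho_r(J(x))\ge\rho_r(J_0)$. Apply the preceding proof to the linear system with matrix $J_0$. Its entries are constant, so $Z_N=\emptyset$ and dimensions can be computed over $\R$. After a translation, $H(2t)$ is the dimension of the image of $\D_t^p$ in the module $\mathcal C=\D^p/R\D^{q'}$.

Let $\cI_0$ be the kernel of the mapping $\D\to\mathcal C^p$, $\varphi\mapsto(\varphi e_1,\dots,\varphi e_p)$. If $\varphi\in\cI_0$, then $\varphi I_p=RX$ for a matrix $X$ over $\D$, so $\varphi$ vanishes on $V$. Lemma \ref{L_Hilbert}(2) gives
\[
pH(2t)\ge\dim\D_t/(\D_t\cap\cI_0)\ge C^{-1}t^{d-\gamma}.
\]
The claim follows from the monotonicity of $H$, \eqref{Eq_Delta} and Theorem \ref{T_opt}.

\textbf{Proof for (2).} Let $J_c$ denote the rows of $J_0$ outside $U$. It suffices to find $U$ and a constant matrix $K_0$ of bandwidth $r$ with $J_cK_0=I$ and $\norm{K_0}\le Cr^C$. Indeed, $K(x)=G(x)^\dagger K_0$ is then an $r$-local inverse on $\Omega$ with $\norm{K(x)}\le C\norm{K_0}$, and
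\[
\norm{DK[K\eta]\eta}_1\le C\sum_i\norm{(K\eta)(i)}\,\norm{(K_0\eta)(i)}\le C\norm{K_0}^2\norm\eta^2 .
\]

Let $\varphi_k$ be the $p\times p$ minors of $R$. They generate an ideal $\cI$ with zero set $V$. By Cramer's rule, $\varphi_kI_p=RX_k$ for fixed matrices $X_k$ over $\D$. If $V=\emptyset$, the Nullstellensatz gives $1\in\cI$, so $RX=I_p$ for a fixed matrix $X$ over $\D$. In that case we take $U=\emptyset$ and let $K_0$ be multiplication by $X$, truncated to the existing variables. Its norm and bandwidth are bounded by constants.

Now suppose $V\ne\emptyset$. Let $t=\lfloor r/4\rfloor$, and take $M$ from Lemma \ref{L_div}. By Lemma \ref{L_Hilbert}(2), the space $\D_t/(\D_t\cap\cI^M)$ has dimension at most $Ct^{d-\gamma}$. Among its bases that consist of monomials from $\D_t$, choose one, $\{z^i:i\in U_0\}$, whose determinant in fixed coordinates has the largest modulus. By Cramer's rule, for each site $j\in[-t,t]^d\setminus U_0$ there are numbers $|\kappa_{ji}|\le1$ with
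\[
y_j:=z^j-\sum_{i\in U_0}\kappa_{ji}z^i\in\D_t\cap\cI^M .
\]
In particular, $\norm{y_j}_1\le(2t+1)^d$. Lemma \ref{L_div} gives $y_j=\sum_k\varphi_kx_{jk}$. Hence the matrix $Y_j=\sum_kx_{jk}X_k$ satisfies $RY_j=y_jI_p$. Its entries lie in $\D_{t+C}$ and have norm at most $Ct^C$.

Tile $\Z^d$ by translates of $[-t,t]^d$, and translate this construction to each tile. Let $U$ consist of all constraints of $\Lambda_N$ at the translates of $U_0$. Then
\[
|U|\le C(N/t)^dt^{d-\gamma}\le CN^dr^{-\gamma}.
\]
At each other site $j\in\Lambda_N$, let the $p$ columns of $K_0$ be the coefficient vectors of the translated $Y_j$, truncated to the existing variables. The discarded entries do not affect any constraint in $\Lambda_N$. Since $y_j-z^j$ is supported at retained sites, $J_cK_0=I$. The bandwidth of $K_0$ is $2t+C\le r$ when $r\ge r_0$. Each row and column has at most $Ct^d$ nonzero entries, each of size at most $Ct^C$. Therefore $\norm{K_0}\le Ct^C$.

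\textbf{Proof for (3).} Only the case $V\ne\emptyset$ remains. Since $R(z)$ has full row rank on the unit torus, Parseval's identity gives $\mu I\preceq J_0J_0\tp\preceq\mu'I$, with $0<\mu<\mu'$ independent of $N$. The principal submatrix $J_cJ_c\tp$ obeys the same bounds. So $S=I-J_cJ_c\tp/\mu'$ has bandwidth $2\omega$ and norm at most $1-\mu/\mu'$. Replace $K_0$ by
\[
K_1=\frac1{\mu'}J_c\tp\,(I+S+\dots+S^{k-1})+K_0S^k .
\]
Then $J_cK_1=(I-S^k)+S^k=I$. The first term of $K_1$ has norm at most $\sqrt{\mu'}/\mu$. The second has norm at most $1$ for $k=\lceil C\log t\rceil$. The bandwidth of $K_1$ is at most $2t+C\log t$, which is at most $r$ when $r\ge r_0$.
\end{proof}

\subsection{Proofs for Section 3.4}
\paragraph{Proof for Theorem \ref{T_control}}
\begin{proof}
The columns of $W_t$ belong to the controls $v_{t-r},\dots,v_{t+r}$ and the states $y_{t-r+1},\dots,y_{t+r}$, as far as these exist. These columns of $J$ vanish outside the rows of $W_t$.

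Suppose first that $r\le t\le N-1-r$. The system $W_t\,\delta x=\eta$ reads
\[
\delta y_{\tau+1}=A_\tau\delta y_\tau+B_\tau\delta v_\tau+\eta_\tau\quad(|\tau-t|\le r),\qquad\delta y_{t-r}=\delta y_{t+r+1}=0 .
\]
It is solvable if and only if $\sum_\tau A_{t+r}\cdots A_{\tau+1}\eta_\tau$ lies in the column space of the matrix \eqref{Eq_Kalman} for this window. Thus controllability makes $W_t$ onto. If $t+r\ge N$, then $y_N$ is among the unknowns, and the system can be solved forward in time. If $t<r$, then $y_0$ is among the unknowns, and the system can be solved backward because the $A_\tau$ are invertible. So (2) implies (3).

Assume (3). Let the columns of $K(x)$ for the constraint $s_t$ be the corresponding columns of $W_t\tp(W_tW_t\tp)^{-1}$, extended by zero. Near $\bar x$ we have $JK=I$. The matrix $K$ has bandwidth $r$ and is $(2r+1)$-local. Proposition \ref{P_exact} then gives (1).

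Assume (1). By Theorem \ref{T_lower}, $J(\bar x)K=I$ for a matrix $K$ of bandwidth $r$. So for $r\le t\le N-1-r$, the system above is solvable for every $\eta$ supported at time $t$. Since $A_{t+r}\cdots A_{t+1}$ is invertible, the window is controllable. This gives (2).

On the set $\Omega$, the entries of the mapping $K$ constructed above and their first derivatives are bounded in terms of $r$, $\sigma$, $L$ and the stage dimensions. Together with the bandwidth, this bounds $\norm K$. Moreover,
\[
\norm{DK[K\eta]\eta}_1\le\sum_{i,j,k,l}|\partial_kK_{ij}|\,|K_{kl}|\,\frac{\eta_j^2+\eta_l^2}{2}.
\]
By locality, each index $j$ and each index $l$ occurs in a number of nonzero terms that is bounded independently of $N$. This bounds $\Gamma$.
\end{proof}

\paragraph{Proof for Proposition \ref{P_generic}}
\begin{proof}
For a site $j\in\Lambda_N$, take a cube of $L^d$ sites that contains $j$. Translate the coordinates so that it is $\{0,\dots,L-1\}^d$. Let $W$ be the block of the Jacobian formed by the variables in this cube and the constraints within distance $\omega$ of it.

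The affine contraction of $[-\omega,L+\omega)^d$ onto $[0,L)^d$ moves each point by at most $\omega$, and it multiplies volumes by at least $p/q$. Identify each site $i$ with the cell $i+[0,1)^d$. The image of the cell of a constraint site meets only cells of sites within distance $\omega$ of it. So any $k$ constraint sites of $W$ are adjacent to at least $kp/q$ variable sites of $W$, and hence to at least $kp$ columns. By Hall's theorem, the rows of $W$ can be matched to distinct adjacent columns. Some maximal minor of $W$ is therefore a nonzero polynomial in the entries of the Jacobian.

For almost every $J_*$, all these blocks thus have full row rank at $\bar x$, and hence near $\bar x$. The columns of $W$ vanish in all other rows of the Jacobian. Taking for each site $j$ the corresponding columns of $W(x)^\dagger$ gives the required local inverse.
\end{proof}

\end{document}
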